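\documentclass{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Regular self-similar Gaussian processes]{Regular self-similar Gaussian processes: efficient estimation and logarithmic information about memory}
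\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G18, 60G22, 62F12, 62M15, 62B15}
\keywords{Self-similar Gaussian process, Gaussian Volterra process, local asymptotic normality, adaptive estimation, long- and short-range dependence}

\begin{abstract}
We study $n$ equally spaced observations of a centered self-similar Gaussian process whose increments need not be stationary. The process is assumed to be regular: the spectral density of its Lamperti transform is an explicit function with power decay times $e^{m}$, where $m$ is bounded and square integrable. We prove local asymptotic normality with two sample sizes, $n$ and $\log n$. The self-similarity and smoothness indices are estimated at rate $\sqrt n$, efficiently and without knowledge of $m$. For $m$ itself the effective sample size is $\log n$, and the best test between two values of $m$ has error $n^{-\mathcal C+o(1)}$ with an explicit $\mathcal C$. For the Gaussian Volterra process with kernel $s^\alpha\int_s^t u^\beta(u-s)^\gamma du$ we construct efficient estimators of all three exponents in the whole admissible range. The optimal rate for $\beta+\gamma$, which separates long- from short-range dependence, is only $\sqrt{\log n}$.
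\end{abstract}

\maketitle

\section{Introduction}

For a fractional Brownian motion (fBm) $B^H$, one number does three jobs. The Hurst index $H$ is the exponent of self-similarity, it measures the smoothness of the paths, and it decides whether the memory is long or short. This is why the memory of fBm is easy to estimate. One reads $H$ from neighboring increments, with an error of order $n^{-1/2}$ for $n$ observations, and the long-range behavior follows. What ties the three properties together is the stationarity of increments.

A model that separates them was studied by Mishura and Shklyar \cite{MS}:
\begin{equation}\label{eq:X}
X_t=\int_0^t s^\alpha\int_s^t u^\beta(u-s)^\gamma\,du\,dW_s,\qquad t\ge0,
\end{equation}
where $W$ is a Wiener process and
\begin{equation}\label{eq:cond}
\alpha>-\tfrac12,\qquad \gamma>-1,\qquad \alpha+\beta+\gamma>-\tfrac32 .
\end{equation}
Mishura, Ralchenko and Shklyar \cite[Theorem~3.3]{MRS} proved that $\ME X_1(X_{t+1}-X_t)$ is of order $t^{\beta+\gamma}$. Hence these covariances are summable (short-range dependence) if $\beta+\gamma<-1$, and are not summable (long-range dependence) otherwise. They also estimated the drift of an Ornstein--Uhlenbeck process driven by $X$. One of their reasons for preferring \eqref{eq:X} to multifractional Brownian motion is that numerical parameters should be easier to estimate than a Hurst function. We determine how well these parameters can be estimated, and we answer the same question for a nonparametric class of self-similar Gaussian processes.

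The theory of efficient estimation for fractional Gaussian models rests largely on stationarity. See Dahlhaus \cite{D89}, the local asymptotic normality (LAN) theorems of Cohen, Gamboa, Lacaux and Loubes \cite{CGLL} and of Brouste and Fukasawa \cite{BF}, and the recent results for general stationary sequences \cite{TYZ} and mixed fBm \cite{CS}. Nonstationary models with a developed likelihood theory include locally stationary sequences \cite{D00} and fractionally integrated sequences started at a finite time \cite{HR}. In neither of them does the logarithmic scale found below appear. For self-similar processes with nonstationary increments there are limit theorems for variations \cite{HN}, and for \eqref{eq:X} there are fine results on the paths \cite{TWY}. We know of no earlier information bounds or efficient estimators for these processes.

We call a centered self-similar Gaussian process \emph{regular} if its Lamperti transform \cite{L} has spectral density $\sigma^2f_h e^{m}$. Here $f_h(\lambda)\sim|\lambda|^{-2h-1}$ is explicit, $h>0$ is the smoothness index, and $m$ is any even bounded square integrable function. We call $m$ the memory function, and write the self-similarity exponent as $\rho=\kappa+h$. For observations $X_1,\dots,X_n$ of a regular process we prove the following.
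\begin{enumerate}
\item The model is LAN, with sample size $n$ for $(\sigma,\kappa,h)$ and sample size $\log n$ for $m$. The two parts are asymptotically independent (Theorem~\ref{th:lan}).
\item Explicit estimators of $\sigma,\kappa,h,\rho$, which do not use $m$, attain the bounds that hold when $m$ is known (Theorem~\ref{th:fast}).
\item If $m$ is Lipschitz, a Mellin periodogram extracts the information on $m$ efficiently (Theorem~\ref{th:per}). Uniformly over $|m(\lambda)|\le R/(1+|\lambda|)$, the sample lies, in Le Cam's sense, between two records of a stationary noise, both of length $(1+o(1))\log n$ (Theorem~\ref{th:lecam}).
\item Two regular processes that differ only in $m$ are discriminated with optimal error $n^{-\mathcal C+o(1)}$ (Theorem~\ref{th:test}).
\end{enumerate}

The process \eqref{eq:X} is regular for all parameters in \eqref{eq:cond}. When it is observed up to an unknown scale factor, $\alpha+\beta$ and $\gamma$ have optimal rate $\sqrt n$. Each of $\alpha$, $\beta$ and $\beta+\gamma$ has optimal rate $\sqrt{\log n}$ and optimal asymptotic variance $1/I(\alpha,\gamma)$, where
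\begin{equation}\label{eq:I}
I(\alpha,\gamma)=\int_0^1 s^{2\alpha}\Bigl(\frac{1-s^{\gamma+1}}{1-s}\Bigr)^2ds .
\end{equation}
So memory is very hard to measure once stationarity of increments is given up. For example, the best test between fBm with $H=3/4$ and a certain short-range dependent process of the form \eqref{eq:X} has error $n^{-1/96+o(1)}$.

Several of our tools are classical. Spectral analysis in logarithmic time goes back at least to Gray and Zhang \cite{GZ}. That only the high-frequency behavior of a spectral density is identifiable on a bounded window is familiar from fixed-domain asymptotics \cite{St}. We use truncated whitening filters as in \cite{HR}, quadratic variations of higher order as in \cite{IL}, a non-diagonal rate matrix as in \cite{BF}, and Le Cam's one-step correction. The closest relative of Theorem~\ref{th:lecam} is the equivalence theorem of \cite{GNZ} for stationary sequences. The new ingredients are two approximations of the same covariance matrix, one in logarithmic time (Theorem~\ref{th:szego}) and one in ordinary time (Proposition~\ref{pr:white}). They are accurate enough to be used together.

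Section~\ref{s:2} introduces regular processes and the two approximations. Section~\ref{s:3} contains the LAN theorem, and Section~\ref{s:4} the estimation of $\sigma,\kappa,h$. Section~\ref{s:5} treats the memory function. In Section~\ref{s:6} we apply the results to the process \eqref{eq:X}. Appendix~\ref{s:A} lists the standard facts that we use, and Appendix~\ref{s:B} contains the estimates for the whitening filter.

\section{Regular processes and their samples}\label{s:2}

We write $\hat\varphi(\lambda)=\int e^{-i\lambda u}\varphi(u)\,du$. Let $\cM$ be the Banach space of even real functions in $L^2(\R)\cap L^\infty(\R)$. For $h>0$ put $d=h+\frac12$ and
\[
g_h(u)=\frac{e^{-u/2}(1-e^{-u})^{d-1}}{\Gamma(d)}\ind_{u>0},\qquad
\hat g_h(\lambda)=\frac{\Gamma(\frac12+i\lambda)}{\Gamma(h+1+i\lambda)},\qquad f_h=|\hat g_h|^2 .
\]
By Stirling's formula, locally uniformly in $h$ and for $j=1,2$,
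\begin{equation}\label{eq:stir}
f_h(\lambda)\asymp(1+|\lambda|)^{-2d},\quad |\partial_\lambda\log f_h|\le C,\quad |\partial_h^j\log f_h|\le C\log(2+|\lambda|).
\end{equation}
The explicit form of $g_h$ also gives, for some $c>0$,
\begin{equation}\label{eq:hold}
\|g_h(\cdot+s)-g_h\|_{L^1}+\|g_h(\cdot+s)-g_h\|_{L^2}\le C|s|^c .
\end{equation}

\begin{definition}
Let $\theta=(\sigma,\kappa,h,m)\in(0,\infty)\times\R\times(0,\infty)\times\cM$, $\rho=\kappa+h$ and $r=e^m$. A process $\{X_t,t>0\}$ is \emph{regular} with parameter $\theta$ if $X_t=\sigma t^\rho Y_{\log t}$, where $Y$ is a centered stationary Gaussian process with
\[
\ME Y_uY_0=\frac1{2\pi}\int_\R e^{i\lambda u}f_h(\lambda)r(\lambda)\,d\lambda .
\]
The law of $\mathbf X=(X_1,\dots,X_n)^\top$ is denoted by $\prob^n_\theta$.
\end{definition}

\begin{remark}\label{rem:ex}
The parameter $(1,0,h,0)$ gives the Riemann--Liouville process $\Gamma(d)^{-1}\int_0^t(t-s)^{d-1}dW_s$. Fractional and sub-fractional Brownian motions with $H\in(0,1)$ are regular with $\kappa=0$ and $h=H$. Indeed, the Mellin transforms of the kernels in their harmonizable representations give, respectively,
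\[
e^{-m(\lambda)}=1-\frac{\cos^2\pi H}{\cosh^2\pi\lambda}\qquad\text{and}\qquad e^{-m(\lambda)}=1-\frac{\cos\pi H}{\cosh\pi\lambda}.
\]
\end{remark}

Throughout, $n$ is large and
\[
T=\log n .
\]
Positive constants $C,c$ do not depend on $n$. Unless $m$ is assumed Lipschitz, they depend on $m$ only through a bound for $\|m\|_\cM$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm, so $\|\cdot\|_2$ is the Hilbert--Schmidt norm. A bounded even function of $\lambda$ is identified with the corresponding Fourier multiplier on $L^2(\R)$. Multiplication by the indicator of the time interval $[0,T]$ is denoted by $\ind_T$.

We may write
\begin{equation}\label{eq:Z}
Y_u=Z\bigl(g_h(u-\cdot)\bigr),
\end{equation}
where $Z$ is the stationary noise with spectral density $r$. That is, $Z$ is a centered Gaussian linear process on $L^2(\R)$ with $\ME Z(\varphi)^2=\langle r\varphi,\varphi\rangle$. When $\sigma,\kappa,h$ are known, observing $\mathbf X$ means observing $Z$ on the $n$-dimensional space
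\[
V_n=\operatorname{span}\{g_h(\log k-\cdot):1\le k\le n\}.
\]
Let $P_n$ be the orthogonal projection onto $V_n$, and let $[a]$ be the restriction of $P_naP_n$ to $V_n$. We write $A_n\simeq A_n'$ if $\|A_n-A_n'\|_2=o(\sqrt T)$. Our first approximation says that, for multipliers from $\cM$, the projection $P_n$ behaves like $\ind_T$.

\begin{thm}\label{th:szego}
Let $v\in\cM$ and $a,b\in\R+\cM$.
\begin{enumerate}[(a)]
\item $\|vP_n\|_2\le C\sqrt T\|v\|_{L^2}$, with $C$ locally uniform in $h$, and $\|[v]\|_{4/3}=o(n^{1/4})$.
\item $P_nvP_n\simeq\ind_Tv\ind_T$, and $\|[v]\|_2^2=\frac T{2\pi}\int v^2d\lambda+o(T)$.
\item $[a][b]\simeq[ab]$, and $\Phi([a])\simeq[\Phi(a)]$ if $\Phi$ is Lipschitz on a closed interval containing the range of $a$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $e_\lambda(u)=e^{i\lambda u}$, and let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of $V_n$. These functions are integrable, so $P_ne_\lambda=\sum_j(\int e_\lambda\varphi_j)\varphi_j$ is well defined. Put
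\[
k_n(\lambda)=\|P_ne_\lambda\|_{L^2}^2=\sum_j|\hat\varphi_j(\lambda)|^2
=\sup_{\varphi\in V_n+iV_n}\frac{|\hat\varphi(\lambda)|^2}{\|\varphi\|_{L^2}^2}.
\]
By Plancherel's theorem, $\int k_n=2\pi n$. We first show that
\begin{equation}\label{eq:kn}
k_n(\lambda)\le T+C\log T,\qquad k_n(\lambda)\le C\Bigl(1+\log^+\frac n{1+|\lambda|}\Bigr).
\end{equation}
For $\varphi=\sum_kx_kg_h(\log k-\cdot)$ we have $\hat\varphi(\lambda)=\hat g_h(-\lambda)q(\lambda)$, where $q(\lambda)=\sum_kx_kk^{-i\lambda}$. If $\chi\in C_c^\infty$ equals $1$ at $\log1,\dots,\log n$, then $q(\lambda)=\frac1{2\pi}\int q(\lambda-\mu)\hat\chi(\mu)\,d\mu$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
k_n(\lambda)\le\frac1{2\pi}\int|\hat\chi(\mu)|^2\frac{f_h(\lambda)}{f_h(\lambda-\mu)}\,d\mu .
\end{equation}
Let $\omega$ be a smooth probability density supported in $[-1,1]$, and $\omega_\delta=\delta^{-1}\omega(\cdot/\delta)$.

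First take $\chi=\ind_{[-1,T+1]}*\omega$. Then $|\hat\chi(\mu)|\le\min(T+2,2/|\mu|)|\hat\omega(\mu)|$ and $\|\chi\|_{L^2}^2\le T+2$. By \eqref{eq:stir}, the ratio in \eqref{eq:cs} is at most $1+C|\mu|(1+|\mu|)^{2d}$. This yields the first bound in \eqref{eq:kn}.

Next take $\delta=(1+|\lambda|)^{-1}$ and $\chi=\ind_A*\omega_\delta$, where $A$ is the $\delta$-neighborhood of $\{\log1,\dots,\log n\}$. The ratio in \eqref{eq:cs} is at most $C(1+\delta|\mu|)^{2d}$, so $k_n(\lambda)\le C|A|$. The points with $k\le1/\delta$ contribute at most $2$ to $|A|$, and the others at most $2+\log^+(n\delta)$. This yields the second bound.

(a) The first claim follows from $\|vP_n\|_2^2=\frac1{2\pi}\int v^2k_n$. For the second, note that \eqref{eq:kn} and $\int k_n=2\pi n$ imply $\int k_n^3\le Cn$. Choose the $\varphi_j$ to be eigenvectors of $[v]$. By the inequalities of Jensen and H\"older,
\[
\|[v]\|_{4/3}^{4/3}\le\frac1{2\pi}\int|v|^{4/3}k_n
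\le CT^2+Cn^{1/3}\Bigl(\int_{|\lambda|>T}v^2\Bigr)^{2/3}=o(n^{1/3}).
\]

(b) Put $\bar u=\log\lceil e^u\rceil$, so that $0\le\bar u-u\le e^{-u}$. For fixed $\lambda$ consider
\[
\varphi=\frac1{\hat g_h(-\lambda)}\int_0^Te^{i\lambda u}g_h(\bar u-\cdot)\,du\in V_n+iV_n .
\]
By \eqref{eq:hold}, replacing $\bar u$ by $u$ changes $\varphi$ by $O(1)$ in $L^1$ and $L^2$. The resulting function differs from $\ind_Te_\lambda$ at a point $s$ by $O(e^{-|s|/2}+e^{-|T-s|/2})$. Hence $\varphi-\ind_Te_\lambda=O(1)$ in $L^1$ and $L^2$, and
\[
\|P_ne_\lambda-\varphi\|_{L^2}^2=k_n(\lambda)-2\operatorname{Re}\int e_\lambda\bar\varphi+\|\varphi\|^2_{L^2}\le C\log T+O(1).
\]
Thus $\|(P_n-\ind_T)e_\lambda\|_{L^2}^2$ is $o(T)$ for each $\lambda$, and it is at most $CT$ for all $\lambda$. By dominated convergence,
\[
\|v(P_n-\ind_T)\|_2^2=\frac1{2\pi}\int v^2\|(P_n-\ind_T)e_\lambda\|_{L^2}^2\,d\lambda=o(T).
\]
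If $\check v\in L^2$ is the convolution kernel of $v$, then $\|(1-\ind_T)v\ind_T\|_2^2=\int\check v(s)^2\min(|s|,T)\,ds=o(T)$. Using also the adjoint relations, we get
\begin{equation}\label{eq:comm}
vP_n\simeq v\ind_T\simeq\ind_Tv\ind_T\simeq\ind_Tv\simeq P_nv .
\end{equation}
Since $\|v\ind_T\|_2^2=\frac T{2\pi}\int v^2$, claim (b) follows.

(c) By \eqref{eq:comm}, $aP_n\simeq P_na$, which gives the first claim. It also gives $a\simeq P_naP_n+(1-P_n)a(1-P_n)$. Apply Proposition~\ref{pr:std}(c) to these two operators and compress to $V_n$.
\end{proof}

The second approximation works in ordinary time. Put
\begin{gather*}
F_h(x)=\sum_{l\in\mathbb Z}|x+2\pi l|^{-2d},\qquad \nu_j(h)=\frac1{2\pi}\int_{-\pi}^\pi\cos(jx)\log F_h(x)\,dx,\\
\phi_h(z)=\exp\Bigl(\tfrac12\nu_0+\sum_{j\ge1}\nu_jz^j\Bigr),\qquad
J(h)=\sum_{j\ge1}\dot\nu_j^2=\frac1{4\pi}\int_{-\pi}^\pi(\partial_h\log F_h-\dot\nu_0)^2dx,
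\end{gather*}
where a dot denotes $\partial_h$. Thus $|\phi_h(e^{ix})|^2=F_h(x)$.

Let $\cA$ be the Banach algebra of power series $\sum a_jz^j$ with $\sum(1+j^2)|a_j|^2<\infty$. Since $2d>1$, the function $|1-e^{ix}|^{2d}F_h(x)$ is positive, belongs to $C^1$ on the circle, and depends smoothly on $h$ in the $C^1$ norm. Therefore
\begin{equation}\label{eq:phi}
\phi_h(z)=(1-z)^{-d}\phi_h^\circ(z),\qquad h\mapsto\log\phi_h^\circ\in\cA\ \text{ is smooth}.
\end{equation}
In particular $\dot\nu_j\sim1/j$, $0<J(h)<\infty$ and $1/\phi_h\in\cA$.

For a power series $a$, let $\cT(a)=(a_{k-j})_{k,j\le n}$ be the lower triangular Toeplitz matrix. The map $\cT$ is multiplicative, $\|\cT(a)\|\le\sup_{|z|<1}|a(z)|$, and $\|\cT(a)\|_2^2\le n\sum|a_j|^2$. Define
\begin{gather*}
\Psi_h=\cT(1/\phi_h),\qquad K=K_h=\cT\Bigl(\sum_{j\ge1}\dot\nu_jz^j\Bigr),\qquad L=\diag(\log1,\dots,\log n),\\
l_n=\tfrac1n\log n!,\qquad L_0=L-l_nI,\qquad \tilde L_0=\Psi_hL_0\Psi_h^{-1}.
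\end{gather*}
Direct summation gives
\begin{equation}\label{eq:tr}
\|L_0\|+\|K\|\le CT,\quad \tr L_0=0,\quad \tr L_0^2=n+O(T^2),\quad \|K\|_2^2=nJ(h)+O(T).
\end{equation}
Moreover,
\begin{equation}\label{eq:four}
\|L_0\|_4+\|K+K^\top\|_4\le Cn^{1/4}.
\end{equation}
For $K+K^\top$ this follows from Jensen's inequality as in Theorem~\ref{th:szego}(a), because it is the Toeplitz matrix of $\partial_h\log F_h-\dot\nu_0\in L^4$.

The \emph{residual vector} is
\[
\eps=\sigma^{-1}\Psi_he^{-\kappa L}\mathbf X .
\]
Under $\prob_\theta^n$ we have $x^\top\eps=Z(\cB x)$, where $\cB\colon\R^n\to V_n$ is the bijection
\begin{equation}\label{eq:B}
\cB x=\sum_{k\le n}(\Psi_h^\top x)_k\,k^h\,g_h(\log k-\cdot).
\end{equation}
So the covariance matrix of $\eps$ is $G=G(h,m)=\cB^*r\cB$. The next proposition says that $\eps$ is close to a white noise. It is proved in Appendix~\ref{s:B}.

\begin{prop}\label{pr:white}
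Let $h>0$ and $m\in\cM$.
\begin{enumerate}[(a)]
\item $\|\cB\|\le1$, $cI\le G\le CI$, $\|G-I\|_2\le C\sqrt T$, and $\|G-I\|_{4/3}=o(n^{1/4})$.
\item $\|\tilde L_0\|\le CT$ and $\|\tilde L_0-L_0\|_2\le Cn^{1/2-c}$.
\item If $s=O(n^{-1/2})$, then $\|G(h+s,m)-G(h,m)\|_2\to0$, uniformly for $m$ in bounded subsets of $\cM$.
\end{enumerate}
\end{prop}

We record two consequences. The form $\eps^\top A\eps$ has mean $\tr AG$ and variance at most $C\|A\|_2^2$. Hence, for deterministic matrices $A$,
\begin{equation}\label{eq:Q}
\eps^\top A\eps=\tr A+O_\prob\bigl(\sqrt T\|A\|_2\bigr).
\end{equation}
Next, $\Psi_{h+s}\Psi_h^{-1}=\exp\cT(\log\phi_h-\log\phi_{h+s})$ and $\Psi_he^{-tL}\Psi_h^{-1}=e^{-tl_n}e^{-t\tilde L_0}$. So for $|s|,|t|\le1/T$, in the operator norm,
\begin{equation}\label{eq:M}
\begin{split}
M(s,t)&\coloneqq\Psi_{h+s}e^{-tL}\Psi_h^{-1}\\
&=e^{-s\dot\nu_0/2-tl_n}\bigl(I-sK-t\tilde L_0+O((s^2+t^2)T^2)\bigr).
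\end{split}
\end{equation}

\section{Local asymptotic normality}\label{s:3}

Fix $\theta$. For $v\in\cM$ put $S_v=G^{-1/2}\cB^*(rv)\cB G^{-1/2}$. With $\xi=G^{-1/2}\eps$, define
\[
\Delta_n=\frac1{\sqrt n}\bigl(|\eps|^2-n,\ \eps^\top L_0\eps,\ \eps^\top K\eps\bigr)^\top,\qquad
\Delta_n'(v)=\frac{\xi^\top S_v\xi-\tr S_v}{2\sqrt T}.
\]

\begin{thm}\label{th:lan}
Let $X$ be regular. Let $u_n\to u$ in $\R^3$ and $v_n\to v$ in $\cM$, and define $\theta_n$ by
\begin{gather*}
\kappa_n=\kappa+\frac{u_{n,2}}{\sqrt n},\qquad h_n=h+\frac{u_{n,3}}{\sqrt n},\qquad m_n=m+\frac{v_n}{\sqrt{\log n}},\\
\log\sigma_n=\log\sigma+\frac{u_{n,1}-l_nu_{n,2}-\frac12\dot\nu_0u_{n,3}}{\sqrt n}.
\end{gather*}
Put $\mathcal I=\diag(2,2,J(h))$. Then under $\prob^n_\theta$
\[
\log\frac{d\prob^n_{\theta_n}}{d\prob^n_\theta}
=u^\top\Delta_n+\Delta_n'(v)-\frac12\Bigl(u^\top\mathcal Iu+\frac1{4\pi}\int_\R v^2d\lambda\Bigr)+o_\prob(1).
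\]
Moreover, $\Delta_n$ and $\Delta_n'(v)$ converge jointly in law to independent variables with distributions $\cN(0,\mathcal I)$ and $\cN\bigl(0,\frac1{4\pi}\int v^2\bigr)$.
\end{thm}

\begin{proof}
Write $o_2(1)$ for matrices whose Hilbert--Schmidt norm tends to zero, and put $N=u_1I+u_2L_0+u_3K$. Under $\prob^n_{\theta_n}$, the vector $\eps$ (still computed with $\theta$) has covariance $M_nG(h_n,m_n)M_n^\top$, where
\[
M_n=\frac{\sigma_n}\sigma M(h_n-h,\kappa_n-\kappa)^{-1}.
\]
By \eqref{eq:M} and Proposition~\ref{pr:white}(b),
\[
M_n=I+n^{-1/2}N+o_2(1),\qquad \|M_n-I\|=O(Tn^{-1/2}).
\]
Also $e^{m_n}=r+T^{-1/2}rv+o(T^{-1/2})$ in $L^2$. So Proposition~\ref{pr:white}(c) and Theorem~\ref{th:szego}(a) give
\[
G(h_n,m_n)=G+T^{-1/2}\cB^*(rv)\cB+o_2(1).
\]
The matrices $G(h_n,m_n)-I$ and $G^{\pm1/2}-I$ have Hilbert--Schmidt norm $O(\sqrt T)$, so their products with $M_n-I$ are $o_2(1)$. Consequently the vector $\xi$, which is standard normal under $\prob^n_\theta$, has covariance $I+D_n+o_2(1)$ under $\prob^n_{\theta_n}$, where
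\[
D_n=n^{-1/2}(N+N^\top)+T^{-1/2}S_v .
\]
Since $\|S_v\|\le\|v\|_{L^\infty}$, we have $\|D_n\|\to0$.

We now compute $\|D_n\|_2$. By \eqref{eq:tr}, $\|N+N^\top\|_2^2/(2n)\to u^\top\mathcal Iu$. The matrix $S_v$ has the same eigenvalues as $[r]^{-1/2}[rv][r]^{-1/2}$. By Theorem~\ref{th:szego}(c) the latter is $\simeq[v]$, so $\|S_v\|_2^2/(2T)\to\frac1{4\pi}\int v^2$. For the cross term, \eqref{eq:four} and Theorem~\ref{th:szego}(a) give
\[
|\tr(N+N^\top)S_v|\le\|N+N^\top\|_4\|S_v\|_{4/3}=o(\sqrt n).
\]
Thus $\frac12\|D_n\|_2^2\to u^\top\mathcal Iu+\frac1{4\pi}\int v^2$, and Proposition~\ref{pr:std}(a) applies.

It remains to identify the linear term. The difference $\eps^\top N\eps-\xi^\top N\xi$ has variance $O(T^3)$, and its mean satisfies
\[
|\tr N(G-I)|\le\tfrac12\|N+N^\top\|_4\|G-I\|_{4/3}=o(\sqrt n).
\]
Hence $\frac12(\xi^\top D_n\xi-\tr D_n)=u^\top\Delta_n+\Delta_n'(v)+o_\prob(1)$. This expression is linear in $(u,v)$, so the joint convergence follows by the Cram\'er--Wold device.
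\end{proof}

From now on, \emph{efficient} means that an estimator attains the local asymptotic minimax bound in the sense of Theorem~\ref{th:hajek}.

\section{Estimation of the self-similarity and smoothness indices}\label{s:4}

The estimators are built in two steps. Let $\nabla_qx_k=x_k-x_{k-q}$ and $p=\lceil\log\log n\rceil$. Put
\[
\Sigma_q(y)=\sum_{y/2<k\le y}(\nabla_q^pX_k)^2,\qquad
\tilde h=\frac12\log_2\frac{\Sigma_2(n)}{\Sigma_1(n)},\qquad
\tilde\kappa=\frac12\log_2\frac{\Sigma_1(n)}{\Sigma_1(n/2)}-\frac12 .
\]
Then compute $\mathbf e=\Psi_{\tilde h}e^{-\tilde\kappa L}\mathbf X$ and set
\begin{equation}\label{eq:est}
\hat\kappa=\tilde\kappa+\frac{\mathbf e^\top L_0\mathbf e}{2|\mathbf e|^2},\qquad
\hat h=\tilde h+\frac{\mathbf e^\top K_{\tilde h}\mathbf e}{J(\tilde h)|\mathbf e|^2},\qquad
\hat\sigma^2=\frac1n\bigl|\Psi_{\hat h}e^{-\hat\kappa L}\mathbf X\bigr|^2,
\end{equation}
and $\hat\rho=\hat\kappa+\hat h$. Here and later, an estimator that is undefined or leaves the parameter set is given an arbitrary admissible value. This happens with probability tending to zero.

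\begin{thm}\label{th:fast}
For every regular process,
\[
\sqrt n\Bigl(\log\frac{\hat\sigma}\sigma+l_n(\hat\kappa-\kappa)+\frac{\dot\nu_0}2(\hat h-h),\ \hat\kappa-\kappa,\ \hat h-h\Bigr)^\top=\mathcal I^{-1}\Delta_n+o_\prob(1).
\]
In particular, $\sqrt n(\hat\kappa-\kappa)$, $\sqrt n(\hat h-h)$, $\sqrt n(\hat\rho-\rho)$ and $\frac{\sqrt n}{\log n}\log\frac{\hat\sigma}{\sigma}$ are asymptotically centered normal, with variances
\[
\frac12,\qquad\frac1{J(h)},\qquad\frac12+\frac1{J(h)},\qquad\frac12 .
\]
All four estimators are efficient, even in the model in which $m$ is known.
\end{thm}

We first treat the preliminary estimators.

\begin{lemma}\label{l:prelim}
$|\tilde\kappa-\kappa|+|\tilde h-h|=O_\prob(n^{-1/2+o(1)})$.
\end{lemma}

\begin{proof}
Let $q\in\{1,2\}$. For large $n$ we have $p\ge d+1$, and $(Cp)^p=n^{o(1)}$. Write $X_k=\sigma k^\kappa U_k$ with $U=\cT(\phi_h)\eps$. Then $\nabla_q^jU=\cT((1-z^q)^j\phi_h)\eps$. By \eqref{eq:phi}, this matrix has norm at most $n^{(d-j)^++o(1)}$ for $j\le p$. For $n/4<k\le n$, the discrete Leibniz formula gives
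\[
\nabla_q^pX_k=\sigma\sum_{j=0}^p\binom pj\bigl(\nabla_q^{p-j}(\cdot)^\kappa\bigr)_{k-jq}\nabla_q^jU_k
=\sigma k^\kappa\nabla_q^pU_k+O(n^{\kappa-1+o(1)})
\]
in $L^2(\Omega)$. Indeed, the term with index $j<p$ is of order $n^{\kappa-p+\max(j,d)+o(1)}$.

The series $\sum t_iz^i=(1-z^q)^p\phi_h$ has norm at most $n^{o(1)}$ in $\cA$, and
\[
\sum_it_i^2=\frac1{2\pi}\int_\R|1-e^{iqx}|^{2p}|x|^{-2d}dx=q^{2h}\tau_p,
\]
where $\tau_p\ge c$ does not depend on $q$. Applying \eqref{eq:Q} to $\sum_kk^{2\kappa}(\nabla_q^pU_k)^2$, we obtain for $y\in\{n/2,n\}$
\[
\Sigma_q(y)=\sigma^2q^{2h}\tau_p\,y^{2\kappa+1}\int_{1/2}^1t^{2\kappa}dt\;\bigl(1+O_\prob(n^{-1/2+o(1)})\bigr).
\]
The lemma follows on taking ratios.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Put $s=\tilde h-h$ and $t=\tilde\kappa-\kappa$, so that $\mathbf e=\sigma M(s,t)\eps$. Scalar factors cancel in the ratios in \eqref{eq:est}. By \eqref{eq:M} and Lemma~\ref{l:prelim}, we may therefore replace $\mathbf e$ by
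\[
\mathbf e'=\bigl(I-sK-t\tilde L_0+O_\prob(n^{-1+o(1)})\bigr)\eps .
\]
By \eqref{eq:phi}, $K_{\tilde h}=K+s\dot K+O(s^2)$ with $\|\dot K\|\le C$. The matrices $K$ and $\dot K$ are strictly lower triangular, and $\tilde L_0$ is lower triangular with diagonal $L_0$. Expanding and using \eqref{eq:Q} and \eqref{eq:tr}, we find
\begin{align*}
|\mathbf e'|^2&=|\eps|^2+O_\prob(n^{o(1)}),\\
\mathbf e'^\top L_0\mathbf e'&=\eps^\top L_0\eps-2tn+O_\prob(n^{o(1)}),\\
\mathbf e'^\top K_{\tilde h}\mathbf e'&=\eps^\top K\eps-snJ(h)-t\tr(\tilde L_0^\top K)+O_\prob(n^{o(1)}).
\end{align*}
By Proposition~\ref{pr:white}(b), $\tr(\tilde L_0^\top K)=\tr((\tilde L_0-L_0)^\top K)=O(n^{1-c})$. Since $|\eps|^2=n+O_\prob(\sqrt{nT})$, it follows that
\[
\hat\kappa-\kappa=\frac{\eps^\top L_0\eps}{2n}+o_\prob(n^{-1/2}),\qquad
\hat h-h=\frac{\eps^\top K\eps}{nJ(h)}+o_\prob(n^{-1/2}).
\]
Now repeat the expansion of $|\mathbf e'|^2$ with $s=\hat h-h$ and $t=\hat\kappa-\kappa$, keeping the scalar factor in \eqref{eq:M}. This gives
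\[
n\hat\sigma^2=\sigma^2e^{-s\dot\nu_0-2tl_n}\bigl(|\eps|^2+O_\prob(n^{o(1)})\bigr),
\]
and taking logarithms gives the first coordinate. The remaining claims follow from Theorem~\ref{th:lan} with $v=0$, Theorem~\ref{th:hajek}, and $l_n\sim T$.
\end{proof}

\begin{remark}\label{rem:unif}
1) The bound \eqref{eq:Q} is uniform for $m$ in bounded subsets of $\cM$. So the proof also shows that $|\hat\sigma-\sigma|+|\hat\kappa-\kappa|+|\hat h-h|\le n^{-1/3}$ with probability tending to one, uniformly on such sets.

2) The matrix $\mathcal I$ is diagonal, so $\hat h$ remains efficient when $\kappa$ is known. In the three families of Remark~\ref{rem:ex}, $m$ is a smooth function of $H$, and so $v_n\to0$ in Theorem~\ref{th:lan}. With unknown scale, the single estimator $\hat h$ is therefore efficient for the Hurst index in all three families.

3) The sample $(X_{k/n})_{k\le n}$ has the law of $n^{-\rho}\mathbf X$. All our estimators of $\kappa,h,m$ are invariant under scaling of the data. When $\sigma$ is unknown, the results on these parameters thus apply to high-frequency observations on $[0,1]$ as well.
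\end{remark}

\section{Estimation and testing of the memory function}\label{s:5}

We begin with estimation. Let $\Lambda=\log T$, and let
\[
\chi(u)=\Bigl(\min\bigl(1,\ u/\sqrt T,\ (T-u)/\sqrt T\bigr)\Bigr)^+ .
\]
The normalized Mellin periodogram is
\[
\hat r(\lambda)=\frac{\bigl|\sum_{k\le n}\chi(\log k)\,k^{-\hat\rho-1-i\lambda}X_k\bigr|^2}{\hat\sigma^2f_{\hat h}(\lambda)\,\|\chi\|_{L^2}^2},\qquad|\lambda|\le\Lambda .
\]

\begin{thm}\label{th:per}
Let $X$ be regular, with $m$ Lipschitz. For every $v\in\cM$,
\begin{equation}\label{eq:per}
\frac{\sqrt T}{4\pi}\int_{-\Lambda}^\Lambda v\Bigl(\frac{\hat r}r-1\Bigr)d\lambda=\Delta_n'(v)+o_\prob(1).
\end{equation}
Hence, for compactly supported $w\in\cM$, the estimator $\int w\hat r$ of $\int wr$ is efficient, with rate $\sqrt{\log n}$ and asymptotic variance $4\pi\int w^2r^2$. Moreover, for deterministic $w_n\in\cM$,
\begin{equation}\label{eq:per2}
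\int_{-\Lambda}^\Lambda w_n(\hat r-r)=O_\prob\Bigl(\frac{\|w_n\|_{L^2}}{\sqrt T}\Bigr),\qquad
\int_{-\Lambda}^\Lambda(\hat r-r)^2=O_\prob(\Lambda).
\end{equation}
\end{thm}

\begin{proof}
We compare $\hat r$ with the periodogram $r^*(\lambda)=|Z(\chi e_{-\lambda})|^2/\|\chi\|_{L^2}^2$ of the noise. By \eqref{eq:hold} and the bounds $|\chi'|\le T^{-1/2}$ and $\chi(u)\le uT^{-1/2}$, we have in $L^2(\Omega)$
\[
\sum_{k\le n}\chi(\log k)k^{-1-i\lambda}Y_{\log k}=\int\chi(u)e^{-i\lambda u}Y_u\,du+O\bigl((1+|\lambda|)T^{-1/2}\bigr).
\]
By \eqref{eq:Z}, the last integral is the value of $Z$ at the function
\[
s\mapsto e^{-i\lambda s}\int\chi(s+y)g_h(y)e^{-i\lambda y}dy.
\]
This function is within $\|\chi'\|_{L^2}\int yg_h(y)\,dy=O(T^{-1/4})$ of $\hat g_h(\lambda)\chi e_{-\lambda}$ in $L^2$. By Remark~\ref{rem:unif}, using $\hat\sigma,\hat\rho,\hat h$ instead of the true values changes $\hat r$ by $O_\prob(T^Cn^{-1/3})$, uniformly on $[-\Lambda,\Lambda]$. Together with \eqref{eq:stir}, these facts give
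\begin{equation}\label{eq:rr}
\|\hat r-r^*\|_{L^2[-\Lambda,\Lambda]}=O_\prob(\Lambda^CT^{-3/4})=o_\prob(T^{-1/2}).
\end{equation}

Next, $\ME r^*$ is the convolution of $r$ with the probability density $|\hat\chi|^2/(2\pi\|\chi\|_{L^2}^2)$. The function $r$ is bounded and Lipschitz, and $|\hat\chi(\mu)|\le\min(T,2/|\mu|)$. So
\begin{equation}\label{eq:bias}
\sup_\lambda|\ME r^*(\lambda)-r(\lambda)|\le CT^{-1}\log T .
\end{equation}

For a symmetric Hilbert--Schmidt operator $A$ on $L^2(\R)$, let $\mathcal Q(A)$ be the centered quadratic form in $Z$ defined by $A$. Its variance is at most $C\|A\|_2^2$. For compactly supported $w\in\cM$, with $\chi$ acting by multiplication,
\begin{equation}\label{eq:QQ}
\mathcal Q(\chi w\chi)=\frac{\|\chi\|_{L^2}^2}{2\pi}\int w\,(r^*-\ME r^*)\,d\lambda,\qquad \|\chi w\chi\|_2\le\sqrt T\|w\|_{L^2}.
\end{equation}
Now \eqref{eq:per2} follows from \eqref{eq:rr}--\eqref{eq:QQ} and $\ME r^*(\lambda)^2\le C$.

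Finally, $\cB G^{-1}\cB^*=[r]^{-1}$ on $V_n$. Hence $2\sqrt T\Delta_n'(v)=\mathcal Q(A_n)$ with $A_n=[r]^{-1}[rv][r]^{-1}P_n$. Put $w_n=(v/r)\ind_{|\lambda|\le\Lambda}$. By Theorem~\ref{th:szego} and $\|\chi-\ind_{[0,T]}\|_{L^2}^2=O(\sqrt T)$,
\[
A_n\simeq\ind_T(v/r)\ind_T\simeq\chi w_n\chi .
\]
Since $\|\chi\|_{L^2}^2\sim T$, relations \eqref{eq:rr}--\eqref{eq:QQ} give \eqref{eq:per}. For the efficiency claim, apply Theorems~\ref{th:lan} and~\ref{th:hajek} along the direction $v=4\pi wr$.
\end{proof}

So far $\log n$ is a sample size only in a local sense. The next two theorems show that it plays this role globally. Let $\mathsf Q_m^S$ be the law of $\{Z(\ind_{[0,u]}),0\le u\le S\}$, a record of length $S$ of the stationary noise with spectral density $e^m$.

\begin{thm}\label{th:lecam}
Let $R>0$ and $\cM_R=\{m\in\cM:|m(\lambda)|\le R/(1+|\lambda|)\}$.
\begin{enumerate}[(a)]
\item There are Markov kernels $\mathcal K_n$, depending on no parameter, such that for all $\sigma,\kappa,h$
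\[
\sup_{m\in\cM_R}\bigl\|\mathcal K_n\prob^n_\theta-\mathsf Q_m^{T-2\sqrt T}\bigr\|_{TV}\to0 .
\]
\item For all $\sigma,\kappa,h$ there are Markov kernels $\mathcal K_n'$, not depending on $m$, such that
\[
\sup_{m\in\cM_R}\bigl\|\mathcal K_n'\mathsf Q_m^{T+\sqrt T}-\prob^n_\theta\bigr\|_{TV}\to0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Divide $E=[\sqrt T,T-\sqrt T]$ into $\lceil T^3\rceil$ cells $E_j$ of equal length $\delta\sim T^{-2}$, with centers $u_j$. Put $z_j=\delta^{-1/2}Z(\ind_{E_j})$. We reconstruct the vector $z$ from the sample.

Let $\varphi_j=\delta^{-1/2}\ind_{E_j}*\omega_{T^{-10}}$. Then $Z(\varphi_j)-z_j=O(T^{-4})$ in $L^2(\Omega)$. Define $\psi_j^h$ by $\hat\psi_j^h(\lambda)=\hat\varphi_j(\lambda)/\hat g_h(-\lambda)$, so that $Z(\varphi_j)=\int\psi_j^h(u)Y_u\,du$. The function $1/\hat g_h(-\lambda)$ and its derivative in $h$ are analytic and of polynomial growth in the strip $|\operatorname{Im}\lambda|\le1$. Shifting the contour in the inversion formula gives, locally uniformly in $h$,
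\[
|\psi_j^h(u)|+|\partial_h\psi_j^h(u)|\le T^Ce^{-|u-u_j|}.
\]
Consider the statistics
\[
\tilde z_j=\frac1{\hat\sigma}\int_0^T\psi_j^{\hat h}(u)\,\lceil e^u\rceil^{-\hat\rho}X_{\lceil e^u\rceil}\,du .
\]
Restricting the integral $\int\psi_j^hY$ to $[0,T]$ and replacing $Y_u$ by $Y_{\bar u}$ causes an error $O(T^Ce^{-c\sqrt T})$ in $L^2(\Omega)$. By Remark~\ref{rem:unif}, estimating the parameters causes an error $O_\prob(T^Cn^{-1/3})$, simultaneously for all $j$. Hence $|\tilde z-z|=O_\prob(T^{-5/2})$, uniformly in $m$.

Let $\zeta$ be an independent standard normal vector. The total variation distance between the laws of $\tilde z+\zeta/T$ and $z+\zeta/T$ is at most $C\ME\min(1,T|\tilde z-z|)\to0$. By Proposition~\ref{pr:std}(b), the distance between the laws of $z+\zeta/T$ and $z$ is $O(T^{-1/2})$.

The kernel $\mathcal K_n$ takes $\sqrt\delta(\tilde z_j+\zeta_j/T)$ as the increments of a path over the cells, and interpolates by independent Brownian bridges. If the same interpolation is applied to $z$, it produces a Gaussian noise on $L^2(E)$ with covariance $I+\Pi(r-1)\Pi$. Here $\Pi$ projects onto the functions that are constant on the cells. The restriction of $Z$ to $E$ has covariance $I+\ind_E(r-1)\ind_E$. We have
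\[
\|(r-1)(\ind_E-\Pi)\|_2^2\le CT\int(r-1)^2\min(1,\delta^2\lambda^2)\,d\lambda\le CT\delta\to0,
\]
and Proposition~\ref{pr:std}(b) completes the proof of (a).

(b) By stationarity, regard the record as an observation of $Z$ on $[-\sqrt T,T]$. Let $\Pi_-$ be multiplication by the indicator of $(-\infty,-\sqrt T)$. The kernel returns
\[
\sigma k^\rho Z\bigl((1-\Pi_-)g_h(\log k-\cdot)\bigr),\qquad k\le n.
\]
All $\mathsf Q^S_m$ are equivalent to Wiener measure by the Feldman--H\'ajek theorem, so one version of these integrals serves for all $m$. By Proposition~\ref{pr:std}(b), applied in an orthonormal basis of $V_n$, it suffices to prove $\|\Pi_-P_n\|_2\to0$.

Every $\varphi\in V_n$ has the form $\varphi(s)=\int g_h(u-s)\,\mu(du)$, with $\mu$ supported in $[0,\infty)$. By \eqref{eq:stir}, the Sobolev norm $\|\mu\|_{H^{-d}}$ is comparable to $\|\varphi\|_{L^2}$. For $s\le-2$, multiply $g_h(\cdot-s)$ by a fixed smooth function that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. The product has $H^d$ norm at most $Ce^{s/2}$. So $|\varphi(s)|\le Ce^{s/2}\|\varphi\|_{L^2}$, and
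\[
\|\Pi_-P_n\|_2^2=\int_{-\infty}^{-\sqrt T}\sup_{\varphi\in V_n}\frac{\varphi(s)^2}{\|\varphi\|_{L^2}^2}\,ds\le Ce^{-\sqrt T}.\qedhere
\]
\end{proof}

\begin{thm}\label{th:test}
Consider two regular processes with the same $\sigma,\kappa,h$ and with memory functions $m_0\ne m_1$, and put $r_j=e^{m_j}$. Over all tests between them based on $X_1,\dots,X_n$, the smallest sum of the two error probabilities is $n^{-\mathcal C+o(1)}$, where
\[
\mathcal C=\max_{0\le s\le1}\mathcal C(s),\qquad
\mathcal C(s)=\frac1{4\pi}\int_\R\log\frac{sr_0+(1-s)r_1}{r_0^s\,r_1^{1-s}}\,d\lambda .
\]
\end{thm}

\begin{proof}
In an orthonormal basis of $V_n$, the observation has Gaussian densities $p_0,p_1$ with covariances $[r_0],[r_1]$. The smallest sum of errors is $\int\min(p_0,p_1)$. Put $\Phi(x)=x-1-\log x$. Computing a Gaussian integral gives
\[
H_n(s)\coloneqq\log\int p_0^{1-s}p_1^s=\frac12\tr\Bigl(\Phi([sr_0+(1-s)r_1])-s\Phi([r_0])-(1-s)\Phi([r_1])\Bigr).
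\]
The function $\sqrt\Phi$ is locally Lipschitz on $(0,\infty)$ and vanishes at $1$. By Theorem~\ref{th:szego}(b) and (c), whenever $\log r\in\cM$,
\[
\tr\Phi([r])=\|\sqrt\Phi([r])\|_2^2=\frac T{2\pi}\int\Phi(r)\,d\lambda+o(T).
\]
Hence $H_n(s)/T\to-\mathcal C(s)$.

The rest is Chernoff's tilting argument. The function $\mathcal C(s)$ is differentiable, positive on $(0,1)$ and zero at the endpoints. So it has a maximum point $s_*\in(0,1)$, with $\mathcal C'(s_*)=0$. Clearly $\int\min(p_0,p_1)\le e^{H_n(s_*)}$. Let $p_*=e^{-H_n(s_*)}p_0^{1-s_*}p_1^{s_*}$. Under $p_*$, the cumulant generating function of $\log(p_1/p_0)$ is $H_n(s_*+\cdot)-H_n(s_*)$. Since $\mathcal C'(s_*)=0$, the exponential Chebyshev inequality gives $T^{-1}\log(p_1/p_0)\to0$ in probability under $p_*$. Therefore
\[
\int\min(p_0,p_1)\ge e^{H_n(s_*)}\int e^{-|\log(p_1/p_0)|}p_*=e^{-\mathcal CT+o(T)}.\qedhere
\]
\end{proof}

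\section{Parameter estimation and long-range dependence for the Gaussian Volterra process}\label{s:6}

Now let $X$ be the process \eqref{eq:X} multiplied by an unknown constant $\varsigma>0$, and assume \eqref{eq:cond}. Its Lamperti transform is a moving average of white noise, with transfer function
\[
\varsigma\int_0^1s^{\alpha-\frac12+i\lambda}\int_s^1u^\beta(u-s)^\gamma du\,ds
=\varsigma\,\frac{\mathrm B(\alpha+\frac12+i\lambda,\gamma+1)}{\alpha+\beta+\gamma+\frac32+i\lambda}.
\]
Hence $X$ is regular, with $\sigma=\varsigma\Gamma(\gamma+1)$, $\kappa=\alpha+\beta$, $h=\gamma+\frac32$ and
\begin{equation}\label{eq:m}
m(\lambda)=m_{\alpha,\kappa,h}(\lambda)=\log\left|\frac{\Gamma(\alpha+\frac12+i\lambda)\,\Gamma(h+1+i\lambda)}{(\kappa+h+i\lambda)\,\Gamma(\alpha+h+i\lambda)\,\Gamma(\frac12+i\lambda)}\right|^2 .
\end{equation}
Indeed, by Stirling's formula, $m$ and each of its derivatives in the parameters is $O(1/(1+|\lambda|))$, locally uniformly in the parameters. So $(\alpha,\kappa,h)\mapsto m\in\cM$ is smooth. Also, $m$ is Lipschitz in $\lambda$.

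In these coordinates, \eqref{eq:cond} reads $\alpha>-\frac12$, $h>\frac12$, $\rho>0$. Long-range dependence means $\alpha\le\rho-\frac12$. Thus, for every fixed $(\sigma,\kappa,h)$, both kinds of dependence occur as $\alpha$ varies, and only $m$ distinguishes them.

Let $v_{\alpha,h}=\partial_\alpha m_{\alpha,\kappa,h}$. The integral representation of $\Gamma'/\Gamma$ gives
\[
v_{\alpha,h}(\lambda)=-\int_\R e^{-i\lambda x}\,e^{-(\alpha+1/2)|x|}\,\frac{1-e^{-(\gamma+1)|x|}}{1-e^{-|x|}}\,dx .
\]
By Plancherel's theorem and the substitution $s=e^{-|x|}$,
\begin{equation}\label{eq:vI}
\frac1{4\pi}\int_\R v_{\alpha,h}^2\,d\lambda=I(\alpha,\gamma),
\end{equation}
with $I$ as in \eqref{eq:I}. Moreover, $v_{\alpha,h}(0)<0$, and $\alpha\mapsto m_{\alpha,\kappa,h}(0)$ maps $(-\frac12,\infty)$ onto $\R$. So we can define $\tilde\alpha$ by the equation
\[
\exp m_{\tilde\alpha,\hat\kappa,\hat h}(0)=\frac1{2b}\int_{-b}^b\hat r(\lambda)\,d\lambda,\qquad b=T^{-1/3}.
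\]
With $\tilde m=m_{\tilde\alpha,\hat\kappa,\hat h}$ and $\tilde v=v_{\tilde\alpha,\hat h}$, the final estimators are
\[
\hat\alpha=\tilde\alpha+\frac{\int_{-\Lambda}^\Lambda\tilde v\,(\hat re^{-\tilde m}-1)\,d\lambda}{\int_{-\Lambda}^\Lambda\tilde v^2\,d\lambda},\qquad
\hat\beta=\hat\kappa-\hat\alpha,\qquad\hat\gamma=\hat h-\frac32 .
\]

\begin{thm}\label{th:volt}
Let \eqref{eq:cond} hold, and let $\varsigma>0$ be unknown. Then
\[
\begin{pmatrix}\sqrt{\log n}\,(\hat\alpha-\alpha)\\ \sqrt n\,(\hat\alpha+\hat\beta-\alpha-\beta)\\ \sqrt n\,(\hat\gamma-\gamma)\end{pmatrix}
\dto\cN\left(0,\diag\Bigl(\frac1{I(\alpha,\gamma)},\frac12,\frac1{J(\gamma+\frac32)}\Bigr)\right),
\]
and the three estimators are efficient. The estimators $\hat\beta$ and $\hat\beta+\hat\gamma$ are efficient too, with rate $\sqrt{\log n}$ and variance $1/I(\alpha,\gamma)$. The lower bounds for $\alpha$, $\beta$ and $\beta+\gamma$ remain valid when $\varsigma$, $\alpha+\beta$ and $\gamma$ are known.
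\end{thm}

\begin{proof}
Write $v=v_{\alpha,h}$. Perturb $(\sigma,\kappa,h)$ as in Theorem~\ref{th:lan}, and perturb $\alpha$ by $u_4/\sqrt T$. Then $\sqrt T(m_n-m)\to u_4v$ in $\cM$. By Theorem~\ref{th:lan} and \eqref{eq:vI}, the model is LAN, with central sequence $(\Delta_n,\Delta_n'(v))$ and information matrix $\diag(2,2,J(h),I(\alpha,\gamma))$. In view of Theorems~\ref{th:fast} and~\ref{th:hajek}, it suffices to show that
\begin{equation}\label{eq:goal}
\sqrt T(\hat\alpha-\alpha)=\Delta_n'(v)/I(\alpha,\gamma)+o_\prob(1).
\end{equation}

Apply \eqref{eq:per2} with $w_n=(2b)^{-1}\ind_{[-b,b]}$. Since $r$ is Lipschitz, we get $\int w_n\hat r=r(0)+O_\prob(T^{-1/3})$. By the implicit function theorem, $\tilde\alpha-\alpha=O_\prob(T^{-1/3})$. Put $w=ve^{-m}$. Taylor's formula in $\cM$ gives
\begin{align*}
e^{m-\tilde m}-1&=(\alpha-\tilde\alpha)\tilde v+O_\prob(T^{-2/3}),\\
\tilde ve^{-\tilde m}&=w+(\tilde\alpha-\alpha)\partial_\alpha w+O_\prob(T^{-2/3}).
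\end{align*}
Write $\hat re^{-\tilde m}-1=(e^{m-\tilde m}-1)+e^{-\tilde m}(\hat r-r)$ and use both bounds in \eqref{eq:per2}. The numerator in the definition of $\hat\alpha$ becomes
\[
(\alpha-\tilde\alpha)\int_{-\Lambda}^\Lambda\tilde v^2+\int_{-\Lambda}^\Lambda v\Bigl(\frac{\hat r}r-1\Bigr)+O_\prob\bigl(T^{-2/3}\sqrt\Lambda\bigr).
\]
The denominator tends to $4\pi I(\alpha,\gamma)$ in probability. Now \eqref{eq:per} gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
Suppose that $\varsigma=1$ is known, as in \cite{MRS}, and that the observation times are $1,\dots,n$. Then $\kappa=\alpha+\beta$ can be estimated faster. Put $\kappa^*=\hat\kappa+l_n^{-1}\log(\hat\sigma/\Gamma(\hat\gamma+1))$ and $a=\frac12\dot\nu_0(h)+\Gamma'(\gamma+1)/\Gamma(\gamma+1)$. Theorem~\ref{th:fast} gives
\[
\sqrt n\log n\,(\kappa^*-\kappa)\dto\cN\bigl(0,\tfrac12+a^2/J(h)\bigr).
\]
This submodel corresponds to $u_{n,2}=y/l_n$ and $u_1=y+au_3$ in Theorem~\ref{th:lan}, with $y\in\R$ free. So $\kappa^*$, $\hat\gamma$ and $\hat\alpha$ are efficient in it, and the three parameters have the three different rates $\sqrt n\log n$, $\sqrt n$ and $\sqrt{\log n}$.
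\end{remark}

\begin{corollary}
Let $H\in(\frac12,1)$. Write $B^H$ as $\varsigma$ times the process \eqref{eq:X} with $(\alpha,\beta,\gamma)=(\frac12-H,H-\frac12,H-\frac32)$. Let $X'$ be $\varsigma$ times the process \eqref{eq:X} with $(\alpha,\beta,\gamma)=(\frac32-H,H-\frac32,H-\frac32)$. Then $B^H$ is long-range dependent and $X'$ is short-range dependent. For tests between them based on the values at $1,\dots,n$, the smallest sum of error probabilities is $n^{-\mathcal C+o(1)}$, where
\[
\mathcal C=\frac{(2H-1)^2}{16(3-2H)}<\frac1{16}.
\]
\end{corollary}

\begin{proof}
The values of $\beta+\gamma$ are $2H-2>-1$ and $2H-3<-1$, so the first claim follows from \cite[Theorem~3.3]{MRS}. The two processes have the same $\sigma,\kappa,h$. By \eqref{eq:m}, $r_1/r_0=(x^2+\lambda^2)/(y^2+\lambda^2)$ with $x=1-H$ and $y=\frac12$. Since $\int_\R\log\frac{x^2+\lambda^2}{y^2+\lambda^2}d\lambda=2\pi(x-y)$ for all $x,y>0$, we obtain
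\[
\mathcal C(s)=\tfrac12\Bigl(\sqrt{sy^2+(1-s)x^2}-sy-(1-s)x\Bigr).
\]
The maximum is attained when the square root equals $(x+y)/2$, and its value is $(x-y)^2/(8(x+y))$. It remains to apply Theorem~\ref{th:test}.
\end{proof}

\appendix

\section{Auxiliary results}\label{s:A}

\begin{thm}[H\'ajek, Le Cam; see {\cite[Sections~3.10 and~3.11]{VW}}]\label{th:hajek}
Let probability measures $\prob_{n,u}$, $u\in\R^k$, satisfy
\[
\log\frac{d\prob_{n,u}}{d\prob_{n,0}}=u^\top\Delta_n-\tfrac12u^\top\mathcal Iu+o_\prob(1),\qquad\Delta_n\dto\cN(0,\mathcal I)
\]
under $\prob_{n,0}$, with $\mathcal I$ invertible. Let real parameters $\tau_n(u)$ satisfy $a_n(\tau_n(u)-\tau_n(0))\to w^\top u$, and let $\zeta\sim\cN(0,w^\top\mathcal I^{-1}w)$. Let $\ell\ge0$ be even, continuous, and nondecreasing on $[0,\infty)$. Then, for all estimators $\tilde\tau_n$,
\[
\sup_{U\text{ finite}}\ \liminf_{n\to\infty}\ \max_{u\in U}\ \ME_{n,u}\ell\bigl(a_n(\tilde\tau_n-\tau_n(u))\bigr)\ge\ME\ell(\zeta).
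\]
If $a_n(\hat\tau_n-\tau_n(0))=w^\top\mathcal I^{-1}\Delta_n+o_\prob(1)$, then $a_n(\hat\tau_n-\tau_n(u))\dto\zeta$ under every $\prob_{n,u}$. Hence $\hat\tau_n$ attains the bound for every bounded $\ell$.
\end{thm}

\begin{prop}\label{pr:std}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\xi\sim\cN(0,I)$, and let symmetric matrices $D_n$ satisfy $\|D_n\|\to0$ and $\frac12\|D_n\|_2^2\to a$. The log-likelihood ratio of $\cN(0,I+D_n)$ to $\cN(0,I)$ at $\xi$ equals $\frac12(\xi^\top D_n\xi-\tr D_n)-\frac a2+o_\prob(1)$, and its first term converges in law to $\cN(0,a)$.
\item If two centered Gaussian linear processes on a separable Hilbert space have covariance operators $A,A'\ge cI$, the total variation distance between their laws is at most $C\|A-A'\|_2$, where $C$ depends only on $c$.
\item For bounded self-adjoint $A,A'$ and Lipschitz $\Phi$, $\|\Phi(A)-\Phi(A')\|_2\le\operatorname{Lip}(\Phi)\|A-A'\|_2$.
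\end{enumerate}
\end{prop}

Part (a) follows by diagonalizing $D_n$ and applying Taylor's formula and Lyapunov's theorem. Part (b) follows from Pinsker's inequality and the formula for Gaussian relative entropy. For (c), see \cite{BS}.

We also use Beurling's theorem \cite[Chapter~17]{Ru}: every nonzero closed subspace of the Hardy space $H^2$ of the disc that is invariant under multiplication by $z$ has the form $\Theta H^2$, with $\Theta$ inner.

\section{The whitening filter and related estimates}\label{s:B}

We first treat the case $m=0$, in which $G=\cB^*\cB$.

\begin{lemma}\label{l:RL}
$\cB^*\cB=I-Q_n$, where $Q_n\ge0$ and $\tr Q_n\le C$, locally uniformly in $h$. For each $h$, $\cB^*\cB\ge cI$.
\end{lemma}

\begin{proof}
For $m=0$ the variables $k^hY_{\log k}$ are values of the Riemann--Liouville process. So $k^hY_{\log k}=\sum_{j=1}^kW_j(a_{k-j})$, where
\[
a_k(y)=\frac{(k+y)^{d-1}}{\Gamma(d)}\in L^2(0,1),\qquad W_j(\varphi)=\int_{j-1}^j\varphi(j-s)\,dW_s .
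\]
Consider the $L^2(0,1)$-valued function $a(z)=\sum_{k\ge0}a_kz^k$, and write $z=e^{-\zeta}$ with $\operatorname{Re}\zeta>0$ and $|\operatorname{Im}\zeta|\le\pi$. The $l$th Fourier coefficient of $y\mapsto e^{-\zeta y}a(z)(y)$ is
\[
\frac1{\Gamma(d)}\int_0^\infty t^{d-1}e^{-(\zeta+2\pi il)t}dt=(\zeta+2\pi il)^{-d}.
\]
Therefore
\[
(1-z)^da(z)(y)=e^{\zeta y}\Bigl[\Bigl(\frac{1-e^{-\zeta}}\zeta\Bigr)^d+(1-e^{-\zeta})^d\sum_{l\ne0}\frac{e^{2\pi ily}}{(\zeta+2\pi il)^d}\Bigr].
\]
The last sum is an $L^2(0,1)$-valued analytic function in $|\operatorname{Im}\zeta|<2\pi$. Hence $(1-z)^da(z)$ extends continuously to the closed disc. It vanishes nowhere, because the term $l=0$ does not vanish and $a(0)=a_0\ne0$. Since $d>\frac12$, its boundary function has a square integrable derivative. Its norm on the circle equals $|\phi_h^\circ|$.

By \eqref{eq:phi}, the function $b(z)=a(z)/\phi_h(z)=\sum_kb_kz^k$ therefore satisfies
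\[
\|b(z)\|=1\ \text{ for }|z|=1,\qquad\inf_{|z|\le1}\|b(z)\|>0,\qquad\sum_kk^2\|b_k\|^2\le C,
\]
with $C$ locally uniform in $h$.

We have $\eps_k=\sum_{j=1}^kW_j(b_{k-j})$. Extend $W$ to negative times, and add to $\eps_k$ the independent variable $\sum_{j\le0}W_j(b_{k-j})$. The result is a stationary sequence with spectral density $\|b\|^2=1$, that is, a white noise. Let $Q$ be the covariance operator of the added sequence on $\ell^2(\mathbb N)$, and let $Q_n$ be its $n\times n$ corner. Then $\cB^*\cB=I-Q_n$, $0\le Q\le I$, and $\tr Q=\sum_kk\|b_k\|^2\le C$.

It remains to exclude $\|Q\|=1$. In that case, by compactness, $Qx=x$ for some nonzero $x\in\ell^2$. This means that $\sum_{k\ge j}x_kb_{k-j}=0$ for all $j\ge1$. So $\sum_kx_kz^{k-1}$ is orthogonal in $H^2$ to all functions $z^j\langle b(z),\varphi\rangle$ with $j\ge0$ and $\varphi\in L^2(0,1)$. By Beurling's theorem, these functions have a common nonconstant inner factor $\Theta$. Then $|\langle b(z),\varphi\rangle|\le|\Theta(z)|\,\|\varphi\|$ in the disc, and so $|\Theta|\ge\inf\|b\|>0$. But an inner function that is bounded away from zero is constant, a contradiction.
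\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:white}]
(a) We have $G=\cB^*r\cB$ and $G-I=-Q_n+\cB^*[r-1]\cB$. All claims follow from Lemma~\ref{l:RL} and Theorem~\ref{th:szego}(a). Note that the bound $\|G-I\|_2\le C\sqrt T$ is locally uniform in $h$.

(b) Put $\tilde L=\Psi_hL\Psi_h^{-1}$, so that $\tilde L_0-L_0=\tilde L-L$. To $x\in\R^n$ assign the measure
\[
\mu_x=\sum_k(\Psi_h^\top x)_kk^h\delta_{\log k}.
\]
By \eqref{eq:B}, \eqref{eq:stir} and Lemma~\ref{l:RL}, $|x|\asymp\|\cB x\|_{L^2}\asymp\|\mu_x\|_{H^{-d}}$. Also $\mu_{\tilde L^\top x}(du)=u\,\mu_x(du)$. On $[0,T]$ the function $u$ coincides with a smooth function that is $O(T)$ together with each of its derivatives. Multiplication by such a function has norm $O(T)$ on $H^{-d}$. Hence $\|\tilde L\|\le CT$, and so $\|\tilde L_0\|\le CT$.

Let $1/\phi_h=\sum\psi_kz^k\in\cA$. Since $(\tilde L-L)\Psi_h=\Psi_hL-L\Psi_h$,
\[
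\|(\tilde L-L)\Psi_h\|_2^2\le\sum_{k\ge1}\psi_k^2\sum_{j\ge1}\log^2\Bigl(1+\frac kj\Bigr)\le C\sum_kk\psi_k^2\le C .
\]
To remove the factor $\Psi_h$, we use an approximate inverse. For $0<\eta<1$ and $w(z)=(1-z)/(1+\eta-z)$,
\[
I=\Psi_h\,\cT\bigl((1+\eta-z)^{-d}\phi_h^\circ\bigr)+\cT(1-w^d).
\]
The matrix that multiplies $\Psi_h$ has norm at most $C\eta^{-d}$. Further, $|1-w^d|\le C|1-w|=C\eta/|1+\eta-z|$, so $\|\cT(1-w^d)\|_2^2\le Cn\eta$. Therefore
\[
\|\tilde L-L\|_2\le C\eta^{-d}+CT\sqrt{n\eta}.
\]
The choice $\eta=n^{-1/(2d+1)}$ gives the bound $CTn^{d/(2d+1)}$, which proves (b).

(c) Put $G_s=G(h+s,m)$, and keep $\cB$ at the parameter $h$. Then
\[
G_s=M(s,-s)\,A_s\,M(s,-s)^\top,\qquad x^\top A_sx=\frac1{2\pi}\int r\,\frac{f_{h+s}}{f_h}\,|\widehat{\cB x}|^2d\lambda .
\]
Let $|s|\le1/T$ and $j\le2$. By \eqref{eq:phi} and (b), the $j$th derivative of $M(s,-s)=\Psi_{h+s}\Psi_h^{-1}e^{s\tilde L}$ has norm $O(T^j)$.

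The same is true of $A_s$. Indeed, fix a large constant $y$. On $|\lambda|\le n^y$, \eqref{eq:stir} gives $|\partial_s^j(f_{h+s}/f_h)|\le CT^j$. On the complement we use the bound $|\widehat{\cB x}|^2\le Cn^{2d}|x|^2f_h$, which follows from \eqref{eq:B}. That region contributes at most $Cn^{2d}|x|^2\int_{|\lambda|>n^y}|\lambda|^{-1-h}d\lambda\le C|x|^2$.

Thus $\|\partial_s^2G_s\|_2\le C\sqrt nT^2$ for $|s|\le1/T$. By (a), $\|G_s-G_0\|_2\le C\sqrt T$ in the same range. Taylor's formula at the point $s=n^{-1/4}$ now gives $\|\partial_sG_s|_{s=0}\|_2\le Cn^{1/4}T^2$. For $s=O(n^{-1/2})$, a second application of Taylor's formula gives $\|G_s-G_0\|_2=O(n^{-1/4}T^2)$.
\end{proof}

\end{document}
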